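# The Performance of Linear Echo State Neural Networks at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet, Wainrib, Sevi and Tiomoko Ali gave a deterministic equivalent for a noisy linear echo state network with $n$ nodes and $T$ training samples. Their approximation is additive and asymptotic, the connectivity matrix $W$ must be a contraction, and the low-noise regime is left open. We prove that their equivalent holds with a non-asymptotic *relative* error, uniformly over all inputs, noise levels and ridge parameters. When $\|W\|<1$ and $n/T$ stays away from one, this error is $O\big(1/((1-\|W\|)\sqrt T)\big)$, which is optimal in both $T$ and $\|W\|$. The result also covers i.i.d. reservoirs whose norm exceeds one. For the test error, we show that low noise can destroy concentration only if the test input excites directions that the training input does not.

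## 1. Introduction

An echo state network (ESN) feeds a time series into a fixed recurrent network and trains only a linear readout (Jaeger, 2001). For linear networks with internal noise of variance $\eta^2$, Couillet et al. (2016) computed the limiting mean-square error (MSE) in training and testing. Their main theorem is a deterministic equivalent for the resolvent of the Gram matrix of the states. It assumes $\|W\|<1$, a signal of bounded norm, and fixed noise and ridge parameters.

Those authors argue heuristically that their formulas extend to $\eta^2\gg n^{-1/2}$, and that randomness may reappear below this level. They single out the lack of a theory at low noise as a limitation. An additive approximation cannot supply one, because the MSE of a learnable task is itself of order $\eta^2$.

General random matrix results do not close this gap. Hachem et al. (2013) treat bilinear forms of information-plus-noise resolvents, and Erdős et al. (2019) prove local laws for correlated entries. Both require the mean to be bounded on the scale of the noise. The closest result is that of Bandeira et al. (2023, Theorem 2.8), which allows any Gaussian matrix with any mean. Its error is additive, and it diverges as the ridge parameter vanishes.

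Relative errors were obtained by Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) for regression on i.i.d. samples. Closer to our model, Moakher et al. (2025) study noiseless reservoirs trained on independent sequences, and Lahiry and Tieplova (2026) study centered autoregressive designs with diagonal $W$. These settings do not include a deterministic signal that dominates a time-correlated noise.

Our findings are the following.

1. The equivalent of Couillet et al. approximates every quadratic form of the resolvent to relative accuracy $N^{-1/2}$, with Gaussian tails. The effective size $N$ is explicit, does not depend on the input, and does not decrease as $\eta\to0$.
2. The norm condition on $W$ is replaced by a bound on the memory of the network, which i.i.d. reservoirs satisfy at every limiting spectral radius below one.
3. The rate is optimal. In particular, $1-\|W\|\gg T^{-1/2}$ is the exact condition on $\|W\|$ for an equivalent that is uniform in the noise.
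4. Their simplified formula for the training MSE holds for $\eta\ge e^{-o(T)}$.
5. The test MSE concentrates at every noise level if the training input covers the test input. For any bounded test signal it concentrates when $\eta^2\gg1/T$, and this threshold is sharp.

The proof uses the Brownian interpolation between free and Gaussian noise of Wang et al. (2026), which follows earlier interpolations by Collins et al. (2022) and Bandeira et al. (2023). The new step is a bound on the drift of a quadratic form that is proportional to the form itself and survives at zero ridge.

Section 2 states the results, Section 3 applies them, and Section 4 discusses what remains open. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_p$ the $L^p$ norm of a random variable, and $\rho(\cdot)$ the spectral radius. We write $\preceq$ for the positive semidefinite order and $q^+=\max(q,0)$. Transposes are never conjugated. The constants $C,c>0$ may change from line to line and are absolute unless stated otherwise.

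## 2. Main Results

The state $x_t\in\mathbb R^n$ evolves by
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$
where $m\in\mathbb R^n$, the input $(u_t)$ is deterministic and bounded, $\eta>0$, and the $\varepsilon_t\sim\mathcal N(0,I_n)$ are independent. The following is assumed throughout.

**Assumption 1 (Spectral Radius).** $\rho(W)<1$.

We take $x_t=\sum_{k\ge0}W^k(mu_{t-k}+\eta\varepsilon_{t-k})$ and write
$$Y=T^{-1/2}[x_0,\dots,x_{T-1}]=A+Z,\qquad A=\mathbb EY.$$
Theorems 1 and 2 do not use the structure of $A$, and hold for every deterministic $A\in\mathbb R^{n\times T}$.

Let $S_q=\sum_{k\ge0}W^{k+(-q)^+}(W^{k+q^+})^{\mathsf T}$ and $[J^q]_{st}=\mathbf 1_{s+q=t}$, so that
$$\mathbb E\,Z_{as}Z_{bt}=\frac{\eta^2}T\sum_{|q|<T}[S_q]_{ab}[J^q]_{st}.\tag{1}$$
For symmetric matrices $P$ and $Q$, set
$$\Phi(P)=\mathbb E\,ZPZ^{\mathsf T}=\frac{\eta^2}T\sum_q\operatorname{tr}(J^qP)S_q,\qquad \Psi(Q)=\mathbb E\,Z^{\mathsf T}QZ=\frac{\eta^2}T\{\operatorname{tr}(S_{s-t}Q)\}_{s,t}.$$
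Our error bounds depend on $W$ only through
$$\lambda=(1+\|W\|)^{-2},\qquad \Lambda=\sum_{q\in\mathbb Z}\|S_q\|\le\Big(\sum_{k\ge0}\|W^k\|\Big)^2.\tag{2}$$

### 2.1. Training Performance

Call $\gamma$ *admissible* if $\gamma>0$, or if $\gamma=0$ and $n<T$. Define
$$Q=(YY^{\mathsf T}+\gamma I_n)^{-1},\qquad P=I_T-Y^{\mathsf T}QY.$$
For $\gamma>0$ we have $P=\gamma(Y^{\mathsf T}Y+\gamma I_T)^{-1}$. Given a target $r\in\mathbb R^T$, put $y=r/\sqrt T$. The readout $\omega=QYy$ attains
$$E=\min_w\big\{\|y-Y^{\mathsf T}w\|^2+\gamma\|w\|^2\big\}=y^{\mathsf T}Py,$$
which is the training MSE when $\gamma=0$.

**Proposition 1 (Fundamental Equations).** *For admissible $\gamma$, exactly one pair of positive definite matrices $(\bar Q,\bar P)$ satisfies*
$$\begin{aligned}\bar Q&=(D+A\tilde D^{-1}A^{\mathsf T})^{-1},& D&=\gamma I_n+\Phi(\bar P),\\ \bar P&=(\tilde D+A^{\mathsf T}D^{-1}A)^{-1},& \tilde D&=I_T+\Psi(\bar Q).\end{aligned}\tag{3}$$

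For $\gamma>0$ these are the equations of Couillet et al. (2016, Theorem 1), with $\bar P=\gamma\bar{\tilde Q}_\gamma$. Existence and uniqueness for equations of this type are due to Helton et al. (2007). We include a proof in order to cover $\gamma=0$.

**Theorem 1 (Multiplicative Deterministic Equivalent).** *Let $n,T,A$ and $\eta>0$ be arbitrary, let $\gamma$ be admissible, and set*
$$N=\frac1\Lambda\left(\frac{T\gamma}{\eta^2}+\lambda\,\frac{|T-n|^3}{\max(n,T)^2}\right).$$
*For all deterministic nonzero $B,\tilde B\succeq0$ and all $\delta\in(0,1]$,*
$$\mathbb P\left(\left|\frac{\operatorname{tr}BQ}{\operatorname{tr}B\bar Q}-1\right|>\delta\right)+\mathbb P\left(\left|\frac{\operatorname{tr}\tilde BP}{\operatorname{tr}\tilde B\bar P}-1\right|>\delta\right)\le Ce^{-c\delta^2N}.$$
*If $\gamma>0$ and $N\ge C$, the logarithm of each ratio has mean at most $C/N$ in absolute value.*

**Remark 1 (The additive equivalent).** By polarization, for deterministic vectors $a,b$,
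$$|a^{\mathsf T}(Q-\bar Q)b|\le\delta\,(a^{\mathsf T}\bar Qa)^{1/2}(b^{\mathsf T}\bar Qb)^{1/2}$$
with probability at least $1-Ce^{-c\delta^2N}$, and likewise for $P$. Traces against a general matrix are handled by splitting its symmetric part into positive and negative parts. For fixed $\eta,\gamma>0$, $\sup_n\|W\|<1$ and $n=O(T)$, the size $N$ grows linearly in $T$. The Borel–Cantelli lemma then recovers the theorem of Couillet et al., with no bound on $\|A\|$.

Taking $\tilde B=yy^{\mathsf T}$ and using (2) gives the training performance.

**Corollary 1 (Training MSE).** *Let $r\ne0$ and $\bar E=y^{\mathsf T}\bar Py$. If $\|W\|<1$ and $n\le(1-\epsilon)T$ with $\epsilon>0$, then for every input, $\eta>0$, $\gamma\ge0$ and $\delta\in(0,1]$,*
$$\mathbb P\big(|E/\bar E-1|>\delta\big)\le C\exp\big(-c\,\delta^2\epsilon^3(1-\|W\|)^2T\big).$$

### 2.2. Test Performance

Run the network with fresh noise on a test input, over a window of length $\hat T$ with target $\hat r$. Define $\hat Y=\hat A+\hat Z$ and $\hat y=\hat r/\sqrt{\hat T}$ as in training. The test MSE is $\hat E=\|\hat y-\hat Y^{\mathsf T}\omega\|^2$.

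**Assumption 2 (Random Matrix Regime).** For some $\kappa_0\ge1$, we have $\Lambda/\lambda\le\kappa_0$, $n\le\kappa_0T$ and $|T-n|\ge T/\kappa_0$.

We measure the mismatch between the two inputs by
$$\chi=\min\big\{a\ge1:\ \hat A\hat A^{\mathsf T}\preceq a\,(AA^{\mathsf T}+\eta^2I_n)\big\}.$$
For $\gamma>0$, let $F=\bar QA\tilde D^{-1}$. Let $(\Omega,\Xi)$ be the limit of the following iteration, started from zero:
$$\begin{aligned}\Omega_{k+1}&=\bar Q\,\Phi(\Xi_k)\,\bar Q+F\big(yy^{\mathsf T}+\Psi(\Omega_k)\big)F^{\mathsf T},\\ \Xi_{k+1}&=F^{\mathsf T}\Phi(\Xi_k)F+\bar P\big(yy^{\mathsf T}+\Psi(\Omega_k)\big)\bar P.\end{aligned}\tag{4}$$
Keep $\bar E=y^{\mathsf T}\bar Py$ and set
$$\bar L=\|\hat y\|^2-2\hat y^{\mathsf T}\hat A^{\mathsf T}Fy+\operatorname{tr}\big[(\hat A\hat A^{\mathsf T}+\eta^2S_0)\Omega\big].$$

**Theorem 2 (Test MSE).** *Let Assumption 2 hold and let $0<\gamma\le\eta^2$. The iteration (4) converges, and for all $\delta\in(0,1]$,*
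$$\mathbb P\big(|\hat E-\bar L|>\delta(\bar L+\bar E)\big)\le C\exp\big(-c\,\delta^2\min(T/\chi,\hat T)\big),$$
*where $C,c$ depend only on $\kappa_0$. As $\gamma\downarrow0$, both $\bar L$ and $\bar E$ converge. With these limits, the bound holds for the minimum-norm least-squares readout, whether $n<T$ or $n>T$.*

**Remark 2 (On Theorem 2).** The error is relative to the test MSE whenever $\bar E=O(\bar L)$. If $\hat A=A$, then $\chi=1$ for every $\eta$. In general $\chi\le1+\|\hat A\|^2/\eta^2$, so $\eta^2\gg1/T$ suffices for every test signal of bounded norm.

## 3. Applications

### 3.1. Bounded inputs

Let $n<T$ and $\gamma=0$. Write $(\eta^2\tilde{\mathcal R},I_T+\mathcal R)$ for the pair $(D,\tilde D)$ that solves (3) with $A=0$. The matrices $\mathcal R,\tilde{\mathcal R}$ depend on neither the input nor $\eta$. The training formula of Couillet et al. (2016, Corollary 1) is
$$E^\circ=y^{\mathsf T}\big(I_T+\mathcal R+\eta^{-2}A^{\mathsf T}\tilde{\mathcal R}^{-1}A\big)^{-1}y.$$

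**Corollary 2 (Subexponentially small noise).** *Let Assumption 2 hold, with $n<T$, $\gamma=0$, $r\neq0$, $\|m\|\le1$ and $|u_t|\le1$. Then*
$$\big|\log(\bar E/E^\circ)\big|\le C\,\frac{\log(2+1/\eta)}T,$$
*where $C$ depends only on $\kappa_0$. Hence $E/E^\circ\to1$ almost surely as $T\to\infty$, provided $\eta\ge e^{-o(T)}$.*

This agrees with Figure 3 of Couillet et al., where the prediction for fixed $W$ follows the simulations far below $\eta^2=n^{-1/2}$. The visible mismatch there concerns a further approximation that averages over $W$.

Unlike $\bar E$, the simplified formula does need a lower bound on $\eta$. Suppose that $A$ has rank $n$ and $Ay=0$. Then $E\to\|y\|^2$ as $\eta\to0$, whereas $E^\circ\le y^{\mathsf T}(I_T+\mathcal R)^{-1}y<\|y\|^2$.

**Remark 3 (Similar inputs).** Suppose also that $|\hat u_t|\le1$. Let $\mathsf U_k=T^{-1/2}\{u_{t-j}\}_{0\le j<k,\,0\le t<T}$, and define $\hat{\mathsf U}_k$ likewise. For $k=\lceil C\log(2+1/\eta)\rceil$, lags beyond $k$ contribute at most $\eta$ in norm to $A$ and $\hat A$, by (C.1). Therefore $\hat{\mathsf U}_k\hat{\mathsf U}_k^{\mathsf T}\preceq\chi_0\mathsf U_k\mathsf U_k^{\mathsf T}$ with $\chi_0\ge1$ implies $\chi\le5\chi_0$. It is thus enough to compare short-lag autocovariances.

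### 3.2. Random i.i.d. $W$

Let $\sqrt n\,W$ be the $n\times n$ corner of an i.i.d. array with mean zero, variance $\sigma^2<1$ and finite fourth moment. Since $\|W\|\to2\sigma$, the condition $\|W\|<1$ fails for $\sigma>1/2$. Couillet et al. expected a spectral radius condition to suffice for many models, and they simulated this one with $\sigma=0.9$.

Bai and Yin (1986) proved that $\limsup_n\|W^k\|\le(k+1)\sigma^k$ almost surely for each $k$. Choose $k$ with $(k+1)\sigma^k<1$. Submultiplicativity and (2) show that $\limsup_n\Lambda/\lambda$ is bounded in terms of $\sigma$. Conditionally on $W$, all our results therefore apply for every $\sigma<1$ and all large $n$.

### 3.3. Reservoirs with long memory

**Proposition 2 (Optimality).** *Let $n$ be even, $T=2n$, $\gamma=0$ and $\sigma\in(0,1)$. There exist $W$ with $\|W\|=\sigma$, a unit vector $m$, an input with $|u_t|\le1$, a target $r$ and a noise level $\eta>0$ such that, for every number $e>0$,*
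$$\mathbb P\left(|E/e-1|>c\min\Big\{1,\frac1{(1-\sigma)\sqrt T}\Big\}\right)\ge\frac1{12}.$$
*If $W$ is instead the nilpotent shift, the same conclusion holds with the minimum replaced by $1$.*

No deterministic formula can thus improve the rate of Corollary 1. Since the shift has $\rho(W)=0$, no bound that is uniform in the noise can depend on the spectral radius alone.

### 3.4. Noise resurgence in testing

The condition $\chi\ll T$ in Theorem 2 cannot be weakened. Take $W=0$, $\|m\|=1$, $T=\hat T=2n$, $\gamma=0$ and $\eta^2=1/n$. Let $u_t=0$, $r_t=1$, $\hat u_t=1$ and $\hat r_t=0$, so that $\chi=n$ and $\bar E=1/2$.

The law of $\omega$ is rotation invariant. Equation (4) gives $\eta^2\operatorname{tr}\Omega=1$, so Theorem 2 with $\hat A=0$ shows that $\eta^2\|\omega\|^2\to1$ in probability. Hence $m^{\mathsf T}\omega$ converges in law to a standard Gaussian $g$, and $\hat E$ converges in law to $1+g^2$. The test MSE remains random although the training MSE concentrates.

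## 4. Concluding Remarks

The training performance of a linear ESN with short memory is asymptotically deterministic at every noise level. In particular, there is no transition at $\eta^2=n^{-1/2}$. Randomness can persist when the memory time $1/(1-\|W\|)$ reaches $\sqrt T$, or in testing when the mismatch $\chi$ reaches $T$.

Some questions remain. Without ridge, Theorem 1 needs $|T-n|\gg T^{2/3}$, and we do not claim that this exponent is optimal. We have not tracked the dependence on $\kappa_0$ in Theorem 2. The proofs use both the Gaussianity of the noise and the linearity of the network.

## Appendix A. Proof of Theorem 1

### A.1. The noise

Write a centered Gaussian $n\times T$ matrix as a finite sum $\sum_ig_iC_i$ with independent standard Gaussians $g_i$. We say it has *size at most $\kappa$* if
$$\sum_i[C_i]_{as}[C_i]_{bt}=\sum_q[U_q]_{ab}[V_q]_{st}\quad\text{with}\quad\sum_q\|U_q\|\|V_q\|\le\kappa.$$
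For matrices $\Theta$ of the appropriate shapes, this gives
$$\begin{aligned}\sum_iC_i\Theta C_i^{\mathsf T}&=\sum_q\operatorname{tr}(V_q^{\mathsf T}\Theta)U_q,&\sum_iC_i^{\mathsf T}\Theta C_i&=\sum_q\operatorname{tr}(U_q^{\mathsf T}\Theta)V_q,\\ \sum_i\operatorname{tr}(C_i^{\mathsf T}\Theta)C_i&=\sum_qU_q\Theta V_q^{\mathsf T},&\sum_iC_i\Theta^{\mathsf T}C_i&=\sum_qU_q\Theta V_q.\end{aligned}\tag{A.1}$$
By the third identity, the covariance operator has norm at most $\kappa$. Equivalently, $\|\sum_ia_iC_i\|_F^2\le\kappa\|a\|^2$.

By (1), $Z$ has size at most $\eta^2\Lambda/T$. For a lower bound, let $\Theta$ have columns $\Theta_t$, extended by zero to $t\in\mathbb Z$. Then $\operatorname{tr}\Theta^{\mathsf T}Z=\eta T^{-1/2}\sum_jv_j^{\mathsf T}\varepsilon_j$ with $v_j=\sum_{t\ge j}(W^{t-j})^{\mathsf T}\Theta_t$. Since $\Theta_j=v_j-W^{\mathsf T}v_{j+1}$, we have $\sum_j\|v_j\|^2\ge\lambda\|\Theta\|_F^2$.

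The covariance operator of $Z$ therefore lies between $\eta^2\lambda/T$ and $\eta^2\Lambda/T$. In particular, for $\Theta\succeq0$,
$$\frac{\eta^2\lambda}T(\operatorname{tr}\Theta)I\preceq\Phi(\Theta)\preceq\frac{\eta^2\Lambda}T(\operatorname{tr}\Theta)I,\tag{A.2}$$
and the same holds for $\Psi$.

For the rest of this appendix, multiply $Y$ by $(T/(\eta^2\lambda))^{1/2}$ and $\gamma$ by $T/(\eta^2\lambda)$. This leaves the ratios in Theorem 1 unchanged. Now $Z$ has size at most $\Lambda/\lambda$. In law, $Z=Z^0+Z^1$, where $Z^0$ has i.i.d. standard Gaussian entries and $Z^1$ is an independent Gaussian matrix of size at most $2\Lambda/\lambda$.

### A.2. The free model

We use the standard Fock space construction (see Lehner, 1999). Attach two letters $i+$ and $i-$ to each coefficient $C_i$. Let $\mathcal F$ have an orthonormal basis $(\mathbf e_w)$ indexed by the finite words in these letters, and let $\ell_j\mathbf e_w=\mathbf e_{jw}$. We identify a matrix $\Theta$ with $\Theta\otimes I_{\mathcal F}$ and a vector $x$ with $x\otimes\mathbf e_\emptyset$. The $(\emptyset,\emptyset)$ block of an operator is denoted by $\langle\cdot\rangle$.

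The *free model* of $Y_0+\sum_ig_iC_i$ is
$$\mathbf Y=Y_0+\sum_iC_i\otimes(\ell_{i+}+\ell_{i-}^{\mathsf T}).$$
The $\ell_j$ are isometries with orthogonal ranges, so noise of size at most $\kappa$ gives $\|\mathbf Y-Y_0\|\le\sqrt{\kappa n}+\sqrt{\kappa T}$. Set
$$L_{i+}=\begin{pmatrix}0&C_i\\0&0\end{pmatrix},\qquad L_{i-}=-L_{i+}^{\mathsf T},\qquad\mathcal S(\Theta)=\sum_jL_j^{\mathsf T}\Theta L_j=\sum_jL_j\Theta L_j^{\mathsf T}.$$
For the noise $Z$, we have $\mathcal S(\Theta)=\operatorname{diag}(\Phi(\Theta_{22}),\Psi(\Theta_{11}))$. Given a complex square matrix $H$ of order $n+T$, define
$$\mathbf H=H+\sum_j\big(L_j\otimes\ell_j-L_j^{\mathsf T}\otimes\ell_j^{\mathsf T}\big).$$
Whenever $\mathbf H$ is invertible, put $R=\mathbf H^{-1}$ and $M=\langle R\rangle$.

Write $Rx=\sum_w\xi_w\otimes\mathbf e_w$. The compression of $\mathbf H$ to the words ending in $jw$ is a copy of $\mathbf H$, and the restriction $\xi'$ of $Rx$ to these words solves $\mathbf H\xi'=-L_j\xi_w$. Therefore
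$$\xi_\emptyset=Mx,\qquad\xi_{jw}=-ML_j\xi_w.\tag{A.3}$$
The $\emptyset$ component of $\mathbf HRx=x$ now reads $(H+\mathcal S(M))Mx=x$. Thus
$$H=M^{-1}-\mathcal S(M).\tag{A.4}$$

Our main choice of $H$, for $\gamma,\beta>0$, is
$$H=\begin{pmatrix}(\gamma/\beta)I&Y_0\\-Y_0^{\mathsf T}&\beta I\end{pmatrix},\qquad R=\begin{pmatrix}\beta\mathbf Q&-\mathbf Q\mathbf Y\\\mathbf Y^{\mathsf T}\mathbf Q&\mathbf P/\beta\end{pmatrix},\tag{A.5}$$
where $\mathbf Q=(\mathbf Y\mathbf Y^{\mathsf T}+\gamma)^{-1}$ and $\mathbf P=I-\mathbf Y^{\mathsf T}\mathbf Q\mathbf Y$. Here $R^{\mathsf T}=\Sigma R\Sigma$, with $\Sigma=\operatorname{diag}(I_n,-I_T)$.

### A.3. The drift

Consider the free model with noise $Z'+\sqrt sZ''$, where $s>0$ and $Z',Z''$ are independent. Then $\mathcal S=\mathcal S'+s\mathcal S''$. For each coefficient $C_i''$ of $Z''$, let
$$K_i=\begin{pmatrix}0&C_i''\\-C_i''^{\mathsf T}&0\end{pmatrix},$$
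and let $\partial_i$ be the derivative in $H$ along $K_i$. Put $\nabla=(\partial_i)_i$ and $\mathcal D=\frac12\sum_i\partial_i^2-\partial_s$.

**Lemma 1 (Drift and gradient).** *Suppose that $Z''$ and $Z'+\sqrt sZ''$ have size at most $\kappa$, and that $\mathbf H$ is invertible. For $x,v\in\mathbb C^{n+T}$ and $\xi,\zeta\in\mathbb C^{n+T}\otimes\mathcal F$,*
$$|v^{\mathsf T}(\mathcal DM)x|\le\big(\kappa\|R\|+10\kappa^2\|R\|^3\big)\|Rx\|\,\|R^{\mathsf T}v\|,\qquad\sum_i|\zeta^{\mathsf T}K_i\xi|^2\le2\kappa\|\xi\|^2\|\zeta\|^2.$$

*Proof.* By Section A.1,
$$\Big\|\sum_ja_jL_j\Big\|_F^2\le\kappa\|a\|^2,\qquad\Big\|\sum_ia_iK_i\Big\|_F^2\le2\kappa\|a\|^2.\tag{A.6}$$
The second claim follows by duality.

By (A.4), the analytic map $H\mapsto M$ has a left inverse. It is therefore a local diffeomorphism with that inverse. Fix a matrix $K$ and put $\Delta=\mathcal S(MKM)$. For small $z$, the matrix $(M^{-1}+zK)^{-1}$ is then the image of
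$$H+z(K+\Delta)-z^2\mathcal S(MKMKM)+O(z^3).$$
Expand $R$ in powers of $z$ and compare coefficients:
$$\langle R(K+\Delta)R\rangle=MKM,$$
$$\langle R(K+\Delta)R(K+\Delta)R\rangle+\langle R\,\mathcal S(MKMKM)R\rangle=MKMKM.$$
The first identity, applied with $KMK$ in place of $K$, turns the second into
$$\langle R(K+\Delta)R(K+\Delta)R\rangle=\langle R\,KMK\,R\rangle.\tag{A.7}$$

We have $\frac12\partial_i^2M=\langle RK_iRK_iR\rangle$. Differentiating (A.4) in $s$ gives $\partial_sM=-\langle R\mathcal S''(M)R\rangle$. Also $\sum_iK_iMK_i=-\mathcal S''(M)+\mathcal T$, where $\mathcal T$ is off-diagonal with blocks $\sum_iC_i''M_{21}C_i''$ and $\sum_iC_i''^{\mathsf T}M_{12}C_i''^{\mathsf T}$. Summing (A.7) over $K=K_i$, with $\Delta_i=\mathcal S(MK_iM)$, yields
$$\mathcal DM=\Big\langle R\Big[\mathcal T-\sum_i\big(K_iR\Delta_i+\Delta_iRK_i+\Delta_iR\Delta_i\big)\Big]R\Big\rangle.$$
We bound the terms in turn, using $\|M\|\le\|R\|$. The last identity of (A.1) gives $\|\mathcal T\|\le\kappa\|R\|$.

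By the first two identities of (A.1), $\mathcal S(\Theta)=\sum_q\operatorname{tr}(V_q'\Theta)U_q'$ with $\sum_q\|U_q'\|\|V_q'\|\le2\kappa$. By the third, $\|\sum_i\operatorname{tr}(\Theta K_i)K_i\|\le2\kappa\|\Theta\|$. Hence
$$\sum_iK_iR\Delta_i=\sum_q\Big(\sum_i\operatorname{tr}(MV_q'MK_i)K_i\Big)RU_q'$$
has norm at most $4\kappa^2\|R\|^3$. The same bound holds for $\sum_i\Delta_iRK_i$.

For the last term, take $a,b_i\in\mathbb C^{n+T}$ and set $a_j=ML_ja$. In the canonical basis $(e_p)$,
$$\sum_ib_i^{\mathsf T}\Delta_ia=\sum_{p,q}\Big(\sum_j[a_j]_qL_je_p\Big)^{\mathsf T}M\Big(\sum_i[b_i]_pK_ie_q\Big).$$
Cauchy–Schwarz, (A.6) and duality in $(b_i)$ give
$$\sum_i\|\Delta_ia\|^2\le2\kappa^2\|M\|^2\sum_j\|ML_ja\|^2.$$
Apply this to $a=\xi_w$ and sum over $w$. By (A.3), $\sum_{w,j}\|ML_j\xi_w\|^2\le\|Rx\|^2$, so
$$\sum_i\|\Delta_iRx\|^2\le2\kappa^2\|R\|^2\|Rx\|^2.$$
The operator $\mathbf H^{\mathsf T}$ has the same form as $\mathbf H$, with $(H^{\mathsf T},-L_j)$ in place of $(H,L_j)$. Thus $\sum_i\|\Delta_i^{\mathsf T}R^{\mathsf T}v\|^2\le2\kappa^2\|R\|^2\|R^{\mathsf T}v\|^2$ as well. By Cauchy–Schwarz, the last term contributes at most $2\kappa^2\|R\|^3\|Rx\|\|R^{\mathsf T}v\|$. ∎

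### A.4. The smallest singular value

Part (i) below is a known type of estimate (Bürgisser and Cucker, 2010). We prove it by the method of Sankar et al. (2006).

**Lemma 2 (Regularization by noise).** *Let $d=T-n\ge1$ and let $Y_0$ be deterministic.*

*(i) If $d\ge4$ and $k=\lfloor d/4\rfloor$, then $\|s_{\min}(Y_0+Z^0)^{-2}\|_k\le44T/d^2$.*

*(ii) If $\mathbf Y$ is the free model of $Y_0+\sqrt sZ^0+Z'$, with $Z'$ independent of $Z^0$, then $\mathbf Y\mathbf Y^{\mathsf T}\succeq sd^2/(45T)$.*

*Proof.* (i) Let $Q_0=((Y_0+Z^0)(Y_0+Z^0)^{\mathsf T})^{-1}$ and let $a$ be a unit vector. After a rotation, $1/(a^{\mathsf T}Q_0a)$ is the squared distance from one row to the span of the others. Given those rows, it is a noncentral chi-square variable with $d+1$ degrees of freedom, which stochastically dominates the central one.

For an independent $g\sim\mathcal N(0,I_n)$, we have $\mathbb E(g^{\mathsf T}Q_0g)^k\ge\mathbb E\|Q_0\|^k\,\mathbb Eg_1^{2k}$. The moments of chi-square variables then give
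$$\mathbb E\|Q_0\|^k\le\prod_{j=0}^{k-1}\frac{n+2j}{(2j+1)(d-1-2j)}\le\frac{(2T/d)^k}{k!}\le\Big(\frac{16eT}{d^2}\Big)^k.$$

(ii) Replace the operators $\ell_{i+}+\ell_{i-}^{\mathsf T}$ by independent $\nu\times\nu$ matrices with i.i.d. $\mathcal N(0,1/\nu)$ entries. The resulting $\nu n\times\nu T$ matrix $Y_\nu$ has an independent i.i.d. component of variance $s/\nu$. By (i) and Markov's inequality, $Y_\nu Y_\nu^{\mathsf T}\succeq sd^2/(45T)$ with probability tending to one as $\nu\to\infty$.

We use two classical facts (Voiculescu, 1991; Voiculescu et al., 1992). The expected normalized $*$-moments of these Gaussian matrices converge to those of the circular system $(\ell_{i+}+\ell_{i-}^{\mathsf T})_i$ under $\langle\cdot\rangle$. Moreover, $\langle\cdot\rangle$ is faithful on the $C^*$-algebra of that system. By the first fact, the spectral measure of $\mathbf Y\mathbf Y^{\mathsf T}$ under $\frac1n\operatorname{tr}\langle\cdot\rangle$ has no mass below $sd^2/(45T)$. By the second, its support is the whole spectrum. ∎

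### A.5. Proof of Proposition 1

Take the free model of $A+Z$ and $\beta=1$ in (A.5). For $\gamma>0$, (A.4) and block inversion show that $\bar Q=\langle\mathbf Q\rangle$ and $\bar P=\langle\mathbf P\rangle$ solve (3), and that
$$M=\begin{pmatrix}D&A\\-A^{\mathsf T}&\tilde D\end{pmatrix}^{-1}=\begin{pmatrix}\bar Q&-F\\F^{\mathsf T}&\bar P\end{pmatrix}.\tag{A.8}$$
From (3), $\operatorname{tr}\tilde D\bar P-\operatorname{tr}D\bar Q=T-n$. Since $\operatorname{tr}\Phi(\bar P)\bar Q=\operatorname{tr}\Psi(\bar Q)\bar P$, this becomes
$$\operatorname{tr}\bar P=T-n+\gamma\operatorname{tr}\bar Q.\tag{A.9}$$
If $n<T$, Lemma 2(ii) shows that $\mathbf Q$ and $\mathbf P$ converge as $\gamma\downarrow0$. By (A.2) and (A.9), $D$ stays uniformly positive definite. The limit is therefore a positive definite solution at $\gamma=0$.

Given two solutions, let $\alpha\ge1$ be minimal such that $D'\preceq\alpha D$ and $\tilde D\preceq\alpha\tilde D'$. Then $\bar Q\preceq\alpha\bar Q'$. If $\alpha>1$, it follows that $\tilde D\preceq I+\alpha\Psi(\bar Q')\prec\alpha\tilde D'$. Hence $\bar P'\prec\alpha\bar P$, and then $D'\prec\alpha D$ by (A.2). This contradicts minimality, so $\alpha=1$. Exchanging the two solutions proves uniqueness. ∎

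### A.6. Interpolation

It suffices to treat $\gamma>0$, since $\gamma=0$ follows by continuity and Fatou's lemma. Transposition exchanges $Q$ and $P/\gamma$, in the free model too, so we may assume $n\le T$. Put $d=T-n$, $\epsilon=d/T$ and $\kappa=\Lambda/\lambda\ge1$. In our units, $N=(\gamma+T\epsilon^3)/\kappa$. We may assume that $N$ exceeds a large constant.

**The process.** Let $Z^0(t)$ and $Z^1(t)$ be independent matrix Brownian motions whose laws at time one are those of $Z^0$ and $Z^1$. For $t\in[0,2]$, let $\mathbf Y_t$ be the free model with random center $Y_t$ and noise as follows.

| Time | $s$ | Center $Y_t$ | Free noise |
|---|---|---|---|
| $0\le t\le1$ | $1-t$ | $A+Z^1(t)$ | $Z^0+\sqrt sZ^1$ |
| $1\le t\le2$ | $2-t$ | $A+Z^1(1)+Z^0(t-1)$ | $\sqrt sZ^0$ |

Thus $\mathbf Y_0$ is the free model of $Y$, and $\mathbf Y_2$ has the law of $Y$. In both stages, Lemma 1 applies with size $2\kappa$.

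Let $f_t$ be a positive function of $(Y_t,s)$, smooth within each stage and continuous in $t$. Suppose that for some process $V_t$,
$$\frac{\|\nabla f\|^2}{f^2}\le V_t,\qquad\frac{|\mathcal Df|}f\le V_t+V_t^2,\qquad\int_0^2\|V_t\|_{2p}^2\,dt\le\frac C{N^2}\quad(2\le p\le cN).\tag{A.10}$$
By Itô's formula, $\log(f_2/f_0)$ is the sum of a continuous martingale with quadratic variation at most $\int V_t\,dt$ and of the drift
$$\int_0^2\Big(\frac{\mathcal Df}f-\frac{\|\nabla f\|^2}{2f^2}\Big)dt.$$
The drift has $L^p$ norm at most $C/N$, so $|\mathbb E\log(f_2/f_0)|\le C/N$. For continuous martingales, the Burkholder–Davis–Gundy inequality in $L^p$ holds with constant $C\sqrt p$ (Barlow and Yor, 1982). Hence $\|\log(f_2/f_0)\|_p\le C\sqrt{p/N}$. Markov's inequality with $p=c\delta^2N$ gives
$$\mathbb P(|f_2/f_0-1|>\delta)\le Ce^{-c\delta^2N},\tag{A.11}$$
and this bound is trivial if $p<2$. It remains to verify (A.10) for $f=\operatorname{tr}B\langle\mathbf Q\rangle$ and for $f=\operatorname{tr}\tilde B\langle\mathbf P\rangle$.

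**Pointwise bounds.** Write $B$ or $\tilde B$ as $\sum_lb_lb_l^{\mathsf T}$, with at most $T$ nonzero vectors $b_l$. Set $x_l=(b_l,0)$ in the first case and $x_l=(0,b_l)$ in the second. Let $O_l$ be a $T\times(T-1)$ isometry, chosen in the second case so that $O_l^{\mathsf T}b_l=0$. Define
$$\varsigma_t=\min_l\inf_{\|\xi\|=1}\|O_l^{\mathsf T}\mathbf Y_t^{\mathsf T}\xi\|,\qquad\theta_t=\gamma+\varsigma_t^2.$$

For any fixed $\beta$, the sum $\sum_lx_l^{\mathsf T}Mx_l$ equals $\beta f$ or $f/\beta$. The ratios in (A.10) do not depend on $\beta$, so we may evaluate them at a given point with $\beta=\sqrt\theta$. Since $\|\mathbf Q\|\le1/\theta$, (A.5) gives $\|R\|\le2/\sqrt\theta$. We claim the following variant of the Ward identity:
$$\|R^{\mathsf T}x_l\|^2=\|Rx_l\|^2\le\frac2{\sqrt\theta}\,x_l^{\mathsf T}Mx_l.\tag{A.12}$$
The equality follows from $R^{\mathsf T}=\Sigma R\Sigma$. In the first case,
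$$\|Rx_l\|^2=\theta\|\mathbf Qb_l\|^2+\|\mathbf Y^{\mathsf T}\mathbf Qb_l\|^2\le2b_l^{\mathsf T}\langle\mathbf Q\rangle b_l.$$
In the second case, let $\mathbf w=\mathbf Q\mathbf Yb_l$, so that $\mathbf Pb_l=b_l-\mathbf Y^{\mathsf T}\mathbf w$. Applying $O_l^{\mathsf T}$ gives $\|\mathbf Pb_l\|\ge\varsigma\|\mathbf w\|$. Therefore
$$b_l^{\mathsf T}\langle\mathbf P\rangle b_l=\|\mathbf Pb_l\|^2+\gamma\|\mathbf w\|^2\ge\max\{\|\mathbf Pb_l\|^2,\theta\|\mathbf w\|^2\}.$$
As $\|Rx_l\|^2=\|\mathbf w\|^2+\|\mathbf Pb_l\|^2/\theta$, this proves (A.12).

Since $\partial_iM=-\langle RK_iR\rangle$, Lemma 1 and (A.12) give the first two bounds of (A.10) with $V_t=C\kappa/\theta_t$.

**Moments of $V_t$.** If $\gamma\ge T\epsilon^3$, then $V_t\le C/N$ and we are done. Otherwise $N\le2d^3/T^2\le2d$, so $d\ge\max(5,T^{2/3})$. We show that this last condition alone implies, for $k=\lfloor(d-1)/4\rfloor$,
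$$\|\varsigma_t^{-2}\|_k\le\frac C{T\epsilon^2}\quad(t\le1),\qquad\|\varsigma_t^{-2}\|_k\le\frac C{T\epsilon^2(s+\epsilon^2)}\quad(t=2-s\ge1).\tag{A.13}$$

The matrix $Z^0O_l$ has i.i.d. standard entries, so Lemma 2(ii) applies to $\mathbf Y_tO_l$. It gives the first bound, and it gives $\varsigma_t\ge c\epsilon\sqrt{sT}$ in the second stage. This settles $s\ge1/2$.

For $s\le1/2$, let $\varsigma'_t=\min_ls_{\min}(Y_tO_l)$. Since $\|\mathbf Y_t-Y_t\|\le2\sqrt{sT}$,
$$\varsigma_t'\le\varsigma_t+2\sqrt{sT}\le C\varsigma_t/\epsilon.$$
The matrix $Y_t$ has an independent i.i.d. component of variance at least $1/2$. Bounding the maximum over $l$ by a sum, Lemma 2(i) gives
$$\|(\varsigma_t')^{-2}\|_k\le\frac{CT^{1/k}}{T\epsilon^2}\le\frac C{T\epsilon^2}.$$
Thus $\|\varsigma_t^{-2}\|_k\le C/(T\epsilon^4)$. Together with $\varsigma_t^{-2}\le C/(sT\epsilon^2)$, this proves (A.13).

Finally, $2p\le k$ for $p\le cN$, and $\int_0^1(s+\epsilon^2)^{-2}ds\le\epsilon^{-2}$. Hence
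$$\int_0^2\|V_t\|_{2p}^2\,dt\le\frac{C\kappa^2}{T^2\epsilon^6}\le\frac C{N^2}.$$
This proves (A.10), and with it Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Constants now depend on $\kappa_0$. Divide states and targets by $\eta$, and $\gamma$ by $\eta^2$, so that $\eta=1$ and $\gamma\le1$. We may assume that $y\ne0$ and that $T/\chi$ is large. We use the process of Section A.6 in these units, so all noises have size at most $C/T$.

Let $\varsigma_t^2$ now denote the bottom of the spectrum of $\mathbf Y_t\mathbf Y_t^{\mathsf T}$ if $n<T$, and of $\mathbf Y_t^{\mathsf T}\mathbf Y_t$ if $n>T$. Set
$$\Gamma_t=2+\varsigma_t^{-1}+\|\mathbf Y_t-A\|.$$
By (A.13) and the usual net bound on the norm of a Gaussian matrix, $\|\Gamma_t\|_p\le C$ for $p\le cT$. We write $a\lesssim b$ for $a\le C\Gamma_t^Cb$.

In (A.5), take $\beta=1$ if $n<T$ and $\beta=\gamma$ if $n>T$. In both cases $\|R\|\lesssim1$. Define
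$$x=\binom0{-y},\qquad G=\begin{pmatrix}\hat A&S_0^{1/2}\\0&0\end{pmatrix},\qquad h=\binom{\hat y}0,$$
$$\mathcal L=\|G^{\mathsf T}Rx-h\|^2,\qquad\mathcal E=y^{\mathsf T}\langle\mathbf P\rangle y=\beta x^{\mathsf T}Mx,\qquad f=\mathcal L+\mathcal E.$$
Note that $Rx=(\mathbf w,-\mathbf Py/\beta)$, where $\mathbf w=\mathbf Q\mathbf Yy$.

**Endpoints.** At $t=2$, we have $\mathcal E=E$ and $\mathcal L=\mathbb E[\hat E\mid\omega]$. At $t=0$, we may compute with $\beta=1$, because $\mathcal L$ depends only on $\mathbf w$. By (A.3), the convergent sequence $\Theta_k=\sum_{|w|<k}\xi_w\xi_w^{\mathsf T}$ satisfies
$$\Theta_{k+1}=M\big(xx^{\mathsf T}+\mathcal S(\Theta_k)\big)M^{\mathsf T}.$$
By (A.8), its diagonal blocks follow (4). Thus (4) converges, and $\mathcal L=\bar L$ and $\mathcal E=\bar E$ at $t=0$.

**Norm bounds.** Since $S_0\succeq I$, we have $\|\mathbf w\|^2\le\mathcal L$. If $n<T$, then $\|\mathbf Py\|^2\le\mathcal E$. If $n>T$, then $\mathbf w=\mathbf Y\mathbf Py/\gamma$, so $\|\mathbf Py/\gamma\|\le\|\mathbf w\|/\varsigma$. In both cases $\|Rx\|^2\lesssim f$.

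Let $\mathcal A=\binom A0$ and $\mathbf U=\binom{\mathbf Y-A}{\beta I}$, so that $\|\mathbf U\|\lesssim1$. From $\mathcal A=\mathbf H\binom0I-\mathbf U$ we get
$$R\mathcal A=\binom0I-R\mathbf U,\qquad\mathcal A^{\mathsf T}R\mathcal A=-\mathcal A^{\mathsf T}R\mathbf U.$$
Also $\|\mathcal A^{\mathsf T}R\|=\|R\mathcal A\|$, because $R^{\mathsf T}=\Sigma R\Sigma$. All three norms are therefore $\lesssim1$, however large $A$ is.

By the definition of $\chi$, $GG^{\mathsf T}\preceq C\chi(\mathcal A\mathcal A^{\mathsf T}+I)$. We may thus write $G=\mathcal AG_1+G_2$ with $\|G_1\|,\|G_2\|\le C\sqrt\chi$. It follows that
$$\|RG\|=\|G^{\mathsf T}R\|\lesssim\sqrt\chi,\qquad\mu:=\chi+\|G^{\mathsf T}RG\|\lesssim\chi.$$

**Gradient and drift.** Lemma 1 gives $\|\nabla\mathcal E\|\lesssim f/\sqrt T$ and $|\mathcal D\mathcal E|\lesssim f/T$. Since $\partial_i\mathcal L=-2(G^{\mathsf T}Rx-h)^{\mathsf T}G^{\mathsf T}RK_iRx$, it also gives $\|\nabla\mathcal L\|\lesssim f\sqrt{\chi/T}$.

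To bound $\mathcal D\mathcal L$, replace $H$ by $H+zGG^{\mathsf T}$, with $z$ complex and $|z|\le1/(2\mu)$. The resolvent
$$R_z=R-zRG(I+zG^{\mathsf T}RG)^{-1}G^{\mathsf T}R$$
satisfies $\|R_z\|\lesssim1$, $\|R_zG\|\le2\|RG\|$ and $R_z^{\mathsf T}=\Sigma R_z\Sigma$. For $x_z=x+zGh$, we have
$$R_zx_z=Rx+zR_zG(h-G^{\mathsf T}Rx),$$
so $\|R_z^{\mathsf T}\Sigma x_z\|^2=\|R_zx_z\|^2\lesssim f$. Set
$$\varphi(z)=z\|h\|^2-(\Sigma x_z)^{\mathsf T}\langle R_z\rangle x_z.$$
Differentiating, and using $\Sigma G=G$, gives $\varphi'(0)=\mathcal L$. Lemma 1 gives $|\mathcal D\varphi(z)|\lesssim f/T$ on the disc. Cauchy's estimate then yields $|\mathcal D\mathcal L|\lesssim\chi f/T$.

**Conclusion.** We have verified (A.10) with $V_t=C\Gamma_t^C\chi/T$ and with $T/\chi$ in place of $N$. Combining (A.11) for $f$ with Theorem 1 for $E$ gives
$$\mathbb P\big(|\mathcal L_2-\bar L|>\delta(\bar L+\bar E)\big)\le Ce^{-c\delta^2T/\chi}.$$
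Given $\omega$, the vector $\hat Z^{\mathsf T}\omega$ is Gaussian. By (A.2), its covariance has norm at most $\Lambda\|\omega\|^2/\hat T\le\Lambda\mathcal L_2/\hat T$. Gaussian concentration of the Euclidean norm gives
$$\mathbb P(|\hat E-\mathcal L_2|>\delta\mathcal L_2)\le Ce^{-c\delta^2\hat T}.$$
This proves the theorem for $\gamma>0$.

By Lemma 2(ii), applied to $\mathbf Y_0$ or its transpose, $\mathbf w$ and $\mathbf P$ converge as $\gamma\downarrow0$. Hence so do $\bar L$ and $\bar E$. The readout $\omega$ converges to the minimum-norm least-squares solution, and Fatou's lemma gives the last claim. ∎

## Appendix C. Proofs for Section 3

**Proof of Corollary 2.** Constants depend on $\kappa_0$. We have $I\preceq S_0\preceq\Lambda I$ and $WS_0W^{\mathsf T}=S_0-I\preceq(1-1/\Lambda)S_0$. Hence $\|W^j\|^2\le\Lambda(1-1/\Lambda)^j$, and
$$\big\|A-[m,Wm,\dots,W^{k-1}m]\,\mathsf U_k\big\|_F\le Ce^{-ck}.\tag{C.1}$$
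Taking $k=\lceil C\log(2+1/\eta)\rceil$, we find that the singular values of $A$ satisfy
$$a:=\frac1T\sum_i\min\{1,s_i(A)^2/\eta^2\}\le\frac{C\log(2+1/\eta)}T.$$

Rescale so that $\eta=1$. By (A.2) and (A.9), $D$ and $\tilde D$ lie between $cI$ and $CI$, for any $A$. By (3), the matrices $D^{-1}-\bar Q$ and $\tilde D^{-1}-\bar P$ are positive semidefinite with traces at most $CTa$. Thus (A.2) gives
$$\|D-\Phi(\tilde D^{-1})\|\le Ca,\qquad\|\tilde D-I-\Psi(D^{-1})\|\le Ca.$$
The solution $(D',\tilde D')$ for $A=0$ satisfies the same bounds.

Let $\alpha\ge1$ be minimal such that $\tilde D\preceq\alpha\tilde D'$, so that $\alpha\le C$. The first bound gives $D'\preceq(\alpha+Ca)D$. The second then gives
$$\tilde D\preceq\alpha\tilde D'-(\alpha-1-Ca)I.$$
Minimality forces $\alpha\le1+Ca$. Exchanging the two pairs shows that they agree up to a factor $1+Ca$ in the semidefinite order. By (3), $\bar E$ and $E^\circ$ agree up to the same factor. Theorem 1 and the Borel–Cantelli lemma give the last claim. ∎

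**Proof of Proposition 2.** In the first case, let $W$ be diagonal with distinct entries in $(0,\sigma]$ and $W_{11}=\sigma$, and take $m=n^{-1/2}\mathbf 1$ and $v=e_1$. In the second case, let $We_a=e_{a+1}$ for $a<n$ and $We_n=0$, and take $m=e_1$ and $v=n^{-1/2}\mathbf 1$.

Set $\zeta=e^{2\pi i/T}$ and $u_t=\frac1n\sum_{0<|j|\le n/2}\zeta^{jt}$. Up to nonzero factors, the vectors $(I-\zeta^{-j}W)^{-1}m$ form an invertible Cauchy or Vandermonde matrix. Thus $A$ has rank $n$, and its row space consists of the Fourier modes $0<|j|\le n/2$.

Let $z_t=v^{\mathsf T}\sum_kW^k\varepsilon_{t-k}$ for $0\le t<T$, let $\bar z$ be the average of these values, and let $\nu^2=\operatorname{Var}\bar z$. Choose $b=\max(1,\nu)$ and $r=\sqrt TA^{\mathsf T}v+\eta b\mathbf 1$. Since $PY^{\mathsf T}=0$, as $\eta\to0$ we have
$$\eta^{-2}E=\tfrac1T\|P(b\mathbf 1-z)\|^2\longrightarrow(b-\bar z)^2+\psi,$$
where $T\psi$ is the squared norm of the projection of $z$ on the modes $T/4<j<3T/4$.

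On these modes $|1-\zeta^j|^2\ge2$, so $2T\psi\le\sum_{t\in\mathbb Z/T}(z_{t+1}-z_t)^2$. For $q\ge0$, the autocovariance $\mathbb Ez_0z_q$ equals $\sigma^q/(1-\sigma^2)$ in the first case and $\frac1n\sum_{1\le a\le n-q}a$ in the second. In both cases, consecutive increments have variance at most $2$, and the wrap-around increment has variance at most $2T$. Hence $\mathbb E\psi\le2$. Summing the autocovariances gives $\nu\ge c\min\{1,((1-\sigma)\sqrt T)^{-1}\}$ in the first case and $\nu\ge c$ in the second.

The event $\{\nu\le|\bar z|\le2\nu,\ \psi\le20\}$ has probability greater than $0.27-0.1>1/6$. On this event, the limits of $\eta^{-2}E$ for the noises $\varepsilon$ and $-\varepsilon$ are at most $29b^2$ and differ by at least $4b\nu$. Fix $\eta$ so small that, with probability at least $1/6$, the two values of $\eta^{-2}E$ are at most $30b^2$ and differ by at least $3b\nu$.

Suppose that both values satisfy $|E/e-1|\le\delta\le1/2$. Then $\eta^{-2}e\le60b^2$, and so $3b\nu\le120\delta b^2$. This fails for $\delta=\nu/(41b)=\min(1,\nu)/41$. Since $\varepsilon$ and $-\varepsilon$ have the same law, $\mathbb P(|E/e-1|>\delta)\ge1/12$. ∎
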